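\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rd}{{\rm d}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bW}{{\bf W}}
\newcommand{\brho}{\boldsymbol{\rho}}
\allowdisplaybreaks

\begin{document}

\title{Extremal Block Times in a Priority Queue with Bulk Service on Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seo and Kim model a blockchain as an M/G\textsuperscript{$K$}/1 priority queue and compute the expected queue length and the equilibrium bids for a given light-tailed block time distribution. This paper optimizes over that distribution. We assume a load below one and i.i.d.\ block times with a fixed mean and finite variance. For every block size, constant block times minimize the queue length in the usual stochastic order, the expected waiting time at every priority, and the distribution of bids in the increasing convex order. They therefore minimize fee revenue. We also find the exact supremum of the expected queue length given the mean and variance of the block time. The proofs rest on a comparison theorem for GI/GI/1 queues whose interarrival times have an increasing failure rate. For gamma block times with a fixed mean, every positive bid strictly increases with the variance. In contrast, when blocks are large, a mean-preserving spread can lower both waiting time and revenue.

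\vspace*{3mm}
\noindent
{\sc Keywords:} Queueing; Blockchain; Transaction fees; M/G\textsuperscript{$K$}/1 queue; Extremal queues; Excess wealth order
\end{abstract}

\section{Introduction}\label{sec:intro}

A public blockchain confirms transactions in blocks of limited size, and users pay fees to be confirmed sooner. The protocol targets the average time between blocks, but the distribution of this time differs across systems. It is close to exponential under proof of work and close to constant when blocks are produced in fixed slots. The operating decisions of miners can change it as well. It is therefore natural to ask which distributions are best and worst for users, and what they imply for fees.

Seo and Kim \cite{seo} describe the pending transactions as an M/G\textsuperscript{$K$}/1 priority queue. Their main result, Proposition~1, gives the expected queue length $Q(\rho)$ at load $\rho$ as a contour integral. From it they derive the expected waiting time $\bW(\rho)$ at each priority and the equilibrium bid $\bb(c)$ at each delay cost. The integral needs a fully specified block time distribution with an exponential moment, and different distributions are compared by numerical experiments. In those experiments bids rise with the variance of a gamma block time, fall with a mining gap, and are lowest for constant block times.

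We strengthen this analysis to statements that hold for all distributions at once. Let the block times be i.i.d.\ with mean $\mu$ and variance $\sigma^2<\infty$, and let the subscript $D$ refer to the constant block time $\mu$. For every block size $K$ and every $\rho\in(0,1)$, we prove that
\begin{equation}\label{eq:main}
Q(\rho)\le Q_D(\rho)+\frac{K\rho}{2(1-\rho)}\frac{\sigma^2}{\mu^2},
\qquad
\bW(\rho)\ge \bW_D(\rho)+\frac{\sigma^2}{2\mu}.
\end{equation}
The first bound is the exact supremum of $Q(\rho)$ for each $(K,\rho,\mu,\sigma)$. The second becomes an equality as $\rho\to0$. Constant block times also minimize the queue length in the usual stochastic order and, when delay costs have a finite mean, the bid distribution in the increasing convex order. For gamma block times we order the bids user by user. The results on waiting times and fees cannot come from general monotonicity in the convex order, because we show that this monotonicity fails. The following paragraphs relate these results to earlier work.

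\noindent
{\bf Bulk queues.} The solution of the bulk queue through complex roots goes back to Bailey \cite{bailey}. The integral in \cite{seo} uses the root-free method of Oblakova et al.\ \cite{oblakova}. Spitzer's identity \cite{spitzer} gives another root-free formula, which needs no exponential moment; see \cite{janssen,mathijsen} for its use in discrete queues. We start from this identity and do not claim it as new.

\noindent
{\bf Extremal queues.} In the GI/GI/1 queue, constant service times minimize the waiting time in the increasing convex order \cite{stoyan}. Comparisons in the usual stochastic order are known for the M/G/1 queue \cite{rolski}. Whitt \cite{whitt} shows that constant service times need not be minimal in that order when interarrival times are hyperexponential. We prove that they are minimal when the interarrival time has a density and an increasing failure rate. Two-moment bounds begin with Kingman \cite{kingman} and Marshall \cite{marshall}. Daley's formula, presented in \cite{dkt}, says that rare and very long service times add an explicit variance term to the mean wait under constant service. The worst case under two-moment constraints on both input distributions is studied in \cite{chen,worst}. In our problem the interarrival distribution is fixed, and we show that Daley's limit is the maximum whenever its failure rate is increasing. Our tool is the excess wealth order \cite{jewitt,shaked}, whose behavior under convolution is studied by Hu, Chen and Yao \cite{hu}. The new step is to carry this order through the Lindley recursion.

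\noindent
{\bf Transaction fees.} The bidding game is due to Huberman, Leshno and Moallemi \cite{huberman}, who compute fees and revenue for exponential block times. Aronoff, Praizner and Sabouri \cite{aronoff} estimate a version of it from mempool data. Mining gaps, which make block times non-exponential, are analyzed in \cite{carlsten,kim,kilic}. Waiting times and bids depend on derivatives of $Q$, so the classical comparison of the values of $Q$ does not order them. We know of no earlier comparison of these quantities that covers general block times and general $K$.

The rest of the paper has five sections. Section~\ref{sec:model} sets out the model. Section~\ref{sec:analysis} proves the results on queue lengths and waiting times, and Section~\ref{sec:bidding} treats bids and revenue. Section~\ref{sec:scenario} covers gamma block times, mining gaps and the counterexample. Section~\ref{sec:conclusion} lists what remains open.

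\section{The Model}\label{sec:model}

Transactions of equal size arrive according to a Poisson process of rate $\lambda$. The times between blocks $B_1,B_2,\ldots$ are independent of the arrivals and are i.i.d.\ copies of $B\ge0$, with mean $\mu>0$ and variance $\sigma^2<\infty$. We assume neither a density nor an exponential moment. Each block removes the $K$ highest bids from the mempool, or all of them if there are fewer. The load is $\rho=\lambda\mu/K\in(0,1)$. We write $N$ for the time-stationary queue length and $Q(\rho)=\E N$, where $\rho$ varies through $\lambda$.

As in \cite{huberman,seo}, a user has priority $\rho$ if the users who outbid her generate the load $\rho$. By Little's law, her expected waiting time is
\begin{equation}\label{eq:Wdef}
\bW(\rho)=\frac{\mu}{K}Q'(\rho);
\end{equation}
see \cite[Section~4]{seo}.

We compare $B$ with a benchmark block time $B^\circ$, and a superscript $\circ$ marks the quantities of the benchmark system. The comparison uses the following condition.
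\begin{quote}
{\bf (C)} $B^\circ$ is a constant, or a nonnegative constant plus a gamma variable with shape at least one. Moreover, $B$ is distributed as $B^\circ+\delta$, where $\delta$ has mean zero and is independent of $B^\circ$.
\end{quote}
Every $B$ satisfies (C) with $B^\circ=\mu$ and $\delta=B-\mu$. This is the main case. The other benchmarks are used for mining gaps.

We write $X\le_{\rm st}Y$, $X\le_{\rm cx}Y$ or $X\le_{\rm icx}Y$ if $\E f(X)\le\E f(Y)$ for all increasing, convex, or increasing convex $f$, respectively. A real random variable $U$ is called IFR (increasing failure rate) if it has a density and $\bbP(U>x)$ is log-concave in $x$. If $U$ has a log-concave density, then both $U$ and $-U$ are IFR.

\section{Steady State Analysis}\label{sec:analysis}

\subsection{Random Walk Representation}

Let $S_n=B_1+\cdots+B_n$, and let $A_n$ be the number of arrivals in $[0,S_n]$. A central quantity is the expected number of blocks at which cumulative demand exceeds cumulative capacity,
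$$
H(\rho)=\sum_{n\ge1}\bbP(A_n>nK).
$$
Let $T_1,T_2,\ldots$ be i.i.d.\ Erlang variables with shape $K$ and rate $\lambda$, independent of the block times, and set
\begin{equation}\label{eq:walk}
R_0=0,\quad R_n=\sum_{i=1}^n(T_i-B_i),\quad Z=\inf_{n\ge1}R_n,\quad V=(-Z)^+,\quad I=Z^+.
\end{equation}
Then $V$ is the stationary waiting time of the GI/GI/1 queue with interarrival times $T_i$ and service times $B_i$. The variable $I$ is distributed as the idle time of that queue between two arrivals.

We use two standard facts \cite[Chapters VIII and X]{asmussen}. If a random walk $(Y_n)_{n\ge 0}$ starts at zero and its steps have negative mean and finite variance, then $\E\sup_nY_n<\infty$. Moreover, $\E\sup_nY_n=\sum_{n\ge1}\E Y_n^+/n$, which is Spitzer's identity.

\begin{lem}\label{lem:rep}
Let $B_e$ be independent of $V$, with $\bbP(B_e>x)=\E(B-x)^+/\mu$ for $x\ge0$. Then $N$ is mixed Poisson with random mean $\lambda(V+B_e)$, and
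\begin{equation}\label{eq:Q}
Q(\rho)=\lambda\E V+\frac{K\rho}{2}\left(1+\frac{\sigma^2}{\mu^2}\right).
\end{equation}
The functions $\bW$ and $H$ are finite and continuous on $[0,1)$, and $\bW$ is strictly increasing. For $\rho\in(0,1)$,
\begin{equation}\label{eq:W}
\bW(\rho)=\frac{\E B^2}{2\mu}+\sum_{n\ge1}\frac1n\E[S_n;A_n\ge nK]=\frac{Q(\rho)+KH(\rho)}{\lambda}.
\end{equation}
For $0\le r<t<1$,
\begin{equation}\label{eq:Phi}
\bW(t)-\bW(r)=\mu\int_r^t\frac{\Phi(\rho)}{\rho^2}\rd\rho,
\qquad
\Phi(\rho)=\sum_{n\ge1}(nK+1)\bbP(A_n=nK+1).
\end{equation}
\end{lem}

\begin{proof}
The backlog just after a block obeys a Lindley recursion, so its stationary law is that of $M=\sup_{n\ge0}(A_n-nK)$, with $A_0=0$. For $j\ge1$, we have $M\ge j$ exactly when, for some $n$, arrival number $nK+j$ occurs by time $S_n$. Jointly in $n$, these arrival times are distributed as $\Gamma_j+T_1+\cdots+T_n$, where $\Gamma_j$ is an independent Erlang variable with shape $j$ and rate $\lambda$. Hence $\bbP(M\ge j)=\bbP(\Gamma_j\le V)$, so $M$ is mixed Poisson with mean $\lambda V$.

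At a stationary time, the time since the last block is distributed as $B_e$ and is independent of the backlog left by that block. Adding the arrivals since the block gives the law of $N$, and \eqref{eq:Q} follows.

By Spitzer's identity, $\E M=\sum_n\ell_n(\lambda)$ with $\ell_n(\lambda)=\E(A_n-nK)^+/n$. For a Poisson variable $P_x$ with mean $x$ and an integer $j\ge1$,
$$
\frac{\rd}{\rd x}\E(P_x-j)^+=\bbP(P_x\ge j),\qquad
x\,\bbP(P_x\ge j)=\E(P_x-j)^++j\,\bbP(P_x>j).
$$
Therefore
$$
\ell_n'(\lambda)=\frac1n\E[S_n;A_n\ge nK]=\frac{\ell_n(\lambda)+K\bbP(A_n>nK)}{\lambda}.
$$
Each $\ell_n'$ is nonnegative, continuous and strictly increasing. In particular, $\ell_n'(\lambda)\le\ell_n(\lambda')/(\lambda'-\lambda)$ for $\lambda<\lambda'<K/\mu$. The differentiated series thus converges locally uniformly on $[0,K/\mu)$. Since $\bW=\rd Q/\rd\lambda$, this proves \eqref{eq:W} and the stated properties of $\bW$ and $H$.

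A second differentiation gives
$$
\ell_n''(\lambda)=\frac1n\E[S_n^2;A_n=nK-1]=\frac{K(nK+1)}{\lambda^2}\bbP(A_n=nK+1).
$$
Integrating and summing these nonnegative terms yields \eqref{eq:Phi}.
\end{proof}

\subsection{Comparison of Limiting Distributions}

For an integrable random variable $X$, let $m_X(x)=\E(X-x)^+$. For each $m>0$ there is a unique point $x_X(m)$ at which $m_X$ takes the value $m$. Define the \emph{profile} of $X$ by
$$
p_X(m)=\bbP\big(X>x_X(m)\big)\quad(m>0),\qquad p_X(0)=0.
$$
The profile is nondecreasing and is unchanged when a constant is added to $X$. It satisfies $\bbP(X>x)=p_X(m_X(x))$ for every $x$.

We write $X\preceq Y$ if $p_Y\le p_X$, and we call $X$ \emph{regular} if $p_X$ is concave on $[0,\infty)$. Since $p_X\ge0=p_X(0)$, concavity on $(0,\infty)$ is enough. The relation $\preceq$ is a reparametrization of the excess wealth order. Parts (a), (c) and (d) of the next lemma are known in essence \cite{hu}, \cite[Section~3.C]{shaked}. We prove them in the form needed here, which allows atoms.

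\begin{lem}\label{lem:ew}
Let all variables be integrable, and suppose $X\preceq Y$.
\begin{enumerate}
\item[(a)] If $m_X(t)>0$ and $m_Y(t)\le m_X(t)$, then $\bbP(Y>y)\le\bbP(X>y)$ for all $y\le t$. If $m_Y(t)\ge m_X(t)$, then $m_Y\ge m_X$ on $[t,\infty)$.
\item[(b)] If $0<\E Y^+\le\E X^+$, then $\min(X,0)\preceq\min(Y,0)$. If in addition $X$ is regular, so is $\min(X,0)$.
\item[(c)] If $X$ is regular and $\delta$ is independent of $Y$, then $X\preceq Y+\delta$.
\item[(d)] If $U$ is IFR and independent of $X$ and $Y$, then $X+U\preceq Y+U$. If in addition $X$ is regular, so is $X+U$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $x_X$ is convex on $(0,\infty)$, with derivative $-1/p_X$ almost everywhere. Hence $x_Y-x_X$ is nonincreasing.

In the first case $x_Y\le x_X$ at $m=m_X(t)$, and so at every larger $m$. This gives $m_Y(y)\le m_X(y)$ for $y\le t$. Consequently
$$
\bbP(Y>y)=p_Y(m_Y(y))\le p_X(m_X(y))=\bbP(X>y).
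$$
In the second case there is nothing to prove if $m_X(t)=0$. Otherwise $x_Y\ge x_X$ on $(0,m_X(t)]$, which gives $m_Y\ge m_X$ on $[t,\infty)$.

(b) For $x<0$, truncation at zero leaves $\bbP(X>x)$ unchanged and lowers $m_X(x)$ by $\E X^+$. Thus
$$
p_{\min(X,0)}(m)=p_X(m+\E X^+),\qquad m>0,
$$
and likewise for $Y$. Both claims follow.

(c) By Jensen's inequality, for every $x$,
$$
\bbP(Y+\delta>x)=\E\,p_Y(m_Y(x-\delta))\le\E\,p_X(m_Y(x-\delta))\le p_X(m_{Y+\delta}(x)).
$$

(d) We may shift $X$ and $Y$ separately. It is therefore enough to assume $\E(Y+U)^+=\E(X+U)^+$ and show that $\bbP(Y+U>0)\le\bbP(X+U>0)$. Put
$$
k(y)=\bbP(U>-y),\qquad e(y)=\bbP(Y>y)-\bbP(X>y).
$$
By Fubini's theorem, the assumption reads $\int ek=0$ and the goal reads $\int ek'\le0$.

We claim that $\int_{-\infty}^t ek\le0$ for every $t$. If $m_Y(t)<m_X(t)$, then $e\le0$ on $(-\infty,t]$ by (a). Otherwise (a) shows that $d=m_Y-m_X$ is nonnegative on $[t,\infty)$. Since $d(y)=\int_y^\infty e$, we then have
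$$
-\int_{-\infty}^tek=\int_t^\infty ek=d(t)k(t)+\int_t^\infty d(y)k'(y)\,\rd y\ge0.
$$
This proves the claim.

As $k$ is log-concave, $k'=\eta k$ almost everywhere for a nonincreasing function $\eta\ge0$. Here we set $\eta=\infty$ and $\eta k=0$ where $k=0$. For $s>0$, the set $\{\eta>s\}$ is a left half-line or is empty. Hence
$$
\int ek'=\int_0^\infty\left(\int_{\{\eta>s\}}ek\right)\rd s\le0.
$$
The interchange is valid because $\int|e|k'\le1$.

Finally, let $X$ be regular and put $G=X+U$. For any independent integrable $\delta$, part (c) gives $X\preceq X+\delta$, and hence $G\preceq G+\delta$. Given $m_1,m_2>0$, let $\delta$ equal $-x_G(m_1)$ with probability $s$ and $-x_G(m_2)$ otherwise. Then $m_{G+\delta}(0)=sm_1+(1-s)m_2$, so
$$
sp_G(m_1)+(1-s)p_G(m_2)=\bbP(G+\delta>0)\le p_G\big(sm_1+(1-s)m_2\big).
$$
Thus $G$ is regular.
\end{proof}

Part (b) is what makes this order suitable for queues. In steady state, the truncation in the Lindley recursion shifts the profile by the mean idle time, and that mean depends only on the load. The resulting comparison holds beyond Erlang interarrival times, so we state it in general.

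\begin{prop}\label{prop:gg1}
Consider two GI/GI/1 queues with the same IFR interarrival time $T$. Let their service times be $B^\circ$ and $B=B^\circ+\delta$, both of finite variance, where $\delta$ has mean zero and is independent of $B^\circ$. Suppose that $B^\circ$ is constant or $-B^\circ$ is IFR, and that $\gamma=\E T-\E B>0$. With the notation \eqref{eq:walk},
$$
V^\circ\le_{\rm st}V,\qquad I^\circ\le_{\rm cx}I,\qquad \E V\le\E V^\circ+\frac{\Var\delta}{2\gamma}.
$$
\end{prop}

\begin{proof}
A nonnegative IFR variable has all moments, so $\E V$ and $\E V^\circ$ are finite. Let $\xi=T-B$ be independent of $V$. Splitting off the first step of the walk gives the first identity below. The second holds for every function $f$, because $I$ and $V$ are never both positive:
\begin{equation}\label{eq:fix}
Z\stackrel{d}{=}\xi-V,\qquad f(Z)+f(0)=f(I)+f(-V).
\end{equation}
With $f(x)=e^{{\rm i}tx}$ we obtain $(1-\E e^{{\rm i}t\xi})\,\E e^{-{\rm i}tV}=1-\E e^{{\rm i}tI}$. Since $I\le T_1$, we can expand both sides to second order at $t=0$. This gives the classical relations \cite{marshall}
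\begin{equation}\label{eq:marshall}
\E I=\gamma,\qquad 2\gamma\,\E V=\E\xi^2-\E I^2.
\end{equation}
They also hold for the benchmark, with the same $\gamma$.

We now compare the finite-horizon benchmark with the stationary second queue. Put $Z_k^\circ=\min_{1\le n\le k}R_n^\circ$, $X_0=0$ and $X_k=\min(Z_k^\circ,0)$. Then $Z^\circ_{k+1}$ is distributed as $X_k+T-B^\circ$ with independent terms. We show by induction that $X_k$ is regular and $X_k\preceq-V$.

This holds for $k=0$, since a constant has profile one on $(0,\infty)$. Suppose it holds for $k$. Apply Lemma~\ref{lem:ew}(d) with $U=T$, and again with $U=-B^\circ$ unless $B^\circ$ is constant. It follows that $Z_{k+1}^\circ$ is regular and $Z_{k+1}^\circ\preceq-V+T-B^\circ$. Adding $-\delta$ by part (c) and using \eqref{eq:fix}, we get
\begin{equation}\label{eq:step}
Z_{k+1}^\circ\preceq Z.
\end{equation}
Since $Z^\circ_{k+1}\ge Z^\circ$, relation \eqref{eq:marshall} gives $\E(Z^\circ_{k+1})^+\ge\gamma=\E Z^+$. Part (b) now shows that $X_{k+1}$ is regular and $X_{k+1}\preceq\min(Z,0)=-V$. This completes the induction, so \eqref{eq:step} holds for all $k$.

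Because $R_n^\circ\to\infty$, almost surely $Z_k^\circ=Z^\circ$ for all large $k$. Hence, for every $x$,
$$
p_Z(m_{Z^\circ}(x))\le p_Z(m_{Z_k^\circ}(x))\le\bbP(Z_k^\circ>x)\longrightarrow\bbP(Z^\circ>x).
$$
That is, $Z^\circ\preceq Z$.

Since $m_Z(0)=m_{Z^\circ}(0)=\gamma$, both conclusions of Lemma~\ref{lem:ew}(a) hold at $t=0$. The first gives $V^\circ\le_{\rm st}V$. The second gives $\E(I^\circ-y)^+\le\E(I-y)^+$ for $y\ge0$. As the means agree, $I^\circ\le_{\rm cx}I$. Finally, by \eqref{eq:marshall},
\begin{equation}\label{eq:gap}
2\gamma(\E V-\E V^\circ)=\Var\delta-\big(\E I^2-\E(I^\circ)^2\big)\le\Var\delta.
\end{equation}
\end{proof}

\subsection{Expected Queue Length}

We return to the blockchain queue, where $T$ is Erlang and $\gamma=K(1-\rho)/\lambda$.

\begin{prop}\label{prop:Q}
Let $K\ge1$ and $\rho\in(0,1)$. Under (C), we have $N^\circ\le_{\rm st}N$ and
$$
\frac{K\rho}{2}\frac{\Var\delta}{\mu^2}\le Q(\rho)-Q^\circ(\rho)\le\frac{K\rho}{2(1-\rho)}\frac{\Var\delta}{\mu^2}.
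$$
Moreover, the supremum over all block times with mean $\mu$ and variance $\sigma^2$ is
$$
\sup_BQ(\rho)=\frac{K\rho}{2}+\sum_{n\ge1}\frac1n\E(P_{nK\rho}-nK)^++\frac{K\rho}{2(1-\rho)}\frac{\sigma^2}{\mu^2},
$$
where $P_x$ is Poisson with mean $x$. The first two terms add up to $Q_D(\rho)$.
\end{prop}

\begin{proof}
Proposition~\ref{prop:gg1} applies and gives $V^\circ\le_{\rm st}V$. Jensen's inequality gives $\E(B^\circ-x)^+\le\E(B-x)^+$, so $B_e^\circ\le_{\rm st}B_e$. The mixed Poisson representation in Lemma~\ref{lem:rep} then yields $N^\circ\le_{\rm st}N$. We also have
$$
0\le\lambda(\E V-\E V^\circ)\le\frac{\lambda\Var\delta}{2\gamma}=\frac{K\rho^2}{2(1-\rho)}\frac{\Var\delta}{\mu^2}.
$$
Substituting in \eqref{eq:Q} proves the two bounds. The formula for $Q_D$ is Spitzer's identity.

It remains to approach the upper bound when $B^\circ=\mu$ and $\sigma>0$. We use Daley's construction \cite{dkt}. For $0<\varepsilon<\mu$, let $B^\varepsilon$ equal $\mu+\sigma^2/\varepsilon$ with probability $\varepsilon^2/(\sigma^2+\varepsilon^2)$, and $\mu-\varepsilon$ otherwise. It has mean $\mu$ and variance $\sigma^2$, and it tends to $\mu$ in probability as $\varepsilon\to0$.

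For each $k$, the idle time satisfies $I^\varepsilon\le(\min_{1\le n\le k}R_n^\varepsilon)^+\le T_1$. By dominated convergence,
$$
\limsup_{\varepsilon\to0}\E(I^\varepsilon)^2\le\E\big((Z_k^\circ)^+\big)^2,
$$
and the right side tends to $\E(I^\circ)^2$ as $k\to\infty$. By \eqref{eq:gap}, $\E V^\varepsilon\to\E V^\circ+\sigma^2/(2\gamma)$.
\end{proof}

Kingman's inequality \cite{kingman}, applied to the backlog $M$, gives the same expression with $\rho/(2(1-\rho))$ in place of the series. For fixed $\rho$, the series is exponentially small in $K$.

\subsection{Expected Waiting Time}

By \eqref{eq:W}, a comparison of waiting times needs a comparison of $H$. The terms of $H$ are tail probabilities, which are not convex functions of the block times. We instead write a renewal equation for the whole sum, which is a form of the Wiener--Hopf factorization. Both orderings in Proposition~\ref{prop:gg1} enter this equation.

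\begin{prop}\label{prop:W}
Let $K\ge1$ and $\rho\in(0,1)$. Under (C),
$$
H(\rho)\ge H^\circ(\rho),\qquad \bW(\rho)\ge\bW^\circ(\rho)+\frac{\Var\delta}{2\mu}.
$$
The second inequality becomes an equality as $\rho\to0$.
\end{prop}

\begin{proof}
Let $\tau$ be an independent exponential variable with rate $\lambda$, and define
$$
\Lambda_k(y)=\sum_{n=0}^{k-1}\bbP(-R_n>y+\tau),\qquad \Lambda(y)=\lim_{k\to\infty}\Lambda_k(y).
$$
For $y\ge0$ the term $n=0$ vanishes. Also, $T_1+\cdots+T_n+\tau$ is distributed as $\Gamma_{nK+1}$, the time of arrival number $nK+1$. Hence $\Lambda(0)=H(\rho)$. It follows that $\Lambda$ is bounded on $[0,\infty)$ and tends to zero at infinity.

Apply \eqref{eq:fix} to the bounded function $f(x)=\Lambda_k(y+x)$. With $V'$ an independent copy of $V$, the sum telescopes:
\begin{align*}
\Lambda_k(y)-\E\Lambda_k(y+I)&=\E\Lambda_k(y-V)-\E\Lambda_k(y+\xi-V)\\
&=\bbP(V'>y+\tau)-\bbP(V'-R_k>y+\tau).
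\end{align*}
The last term tends to zero because $R_k\to\infty$. Therefore
\begin{equation}\label{eq:renewal}
\Lambda(y)=\bbP(V>y+\tau)+\E\Lambda(y+I),\qquad y\ge0.
\end{equation}
The benchmark satisfies the corresponding equation.

Next we show that $\Lambda^\circ$ is convex on $[0,\infty)$. For $n\ge1$, its $n$th term is the tail function of $S_n^\circ-\Gamma_{nK+1}$. By (C), this variable has a log-concave density, namely $f_n(y)=\E h_{nK+1}(S_n^\circ-y)$, where $h_j$ is the density of $\Gamma_j$. For $j\ge1$, the function $h_{j+1}$ is Lipschitz on $\mathbb{R}$ and satisfies $h_{j+1}'=\lambda(h_j-h_{j+1})$ on $(0,\infty)$. Since $S_n^\circ>0$ almost surely, we get $f_n(0)>0$ and
$$
f_n'(0)=\lambda^2(q_{nK}-q_{nK-1}),\qquad q_j=\bbP(A_n^\circ=j).
$$

The variable $A_n^\circ$ is the sum of a Poisson variable and an independent negative binomial variable with shape at least one, where either summand may be absent. So $(q_j)$ is log-concave and hence unimodal. It is also compound Poisson, so
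$$
jq_j=\sum_{i=1}^jw_iq_{j-i},\qquad w_i\ge0,\qquad\sum_{i\ge1}w_i=\E A_n^\circ=nK\rho.
$$
At a mode $j$ this gives $j\le nK\rho$, and thus $j\le nK-1$. Therefore $q_{nK}\le q_{nK-1}$ and $f_n'(0)\le0$. By log-concavity, $f_n$ is nonincreasing on $[0,\infty)$. Each term of $\Lambda^\circ$ is thus convex there.

Now put $\Delta=\Lambda-\Lambda^\circ$. Subtracting the two versions of \eqref{eq:renewal} gives, for $y\ge0$,
\begin{align*}
\Delta(y)-\E\Delta(y+I)={}&\big[\bbP(V>y+\tau)-\bbP(V^\circ>y+\tau)\big]\\
&+\big[\E\Lambda^\circ(y+I)-\E\Lambda^\circ(y+I^\circ)\big].
\end{align*}
The first bracket is nonnegative because $V^\circ\le_{\rm st}V$. The second is nonnegative because $I^\circ\le_{\rm cx}I$. Iterating with i.i.d.\ copies $I_1,I_2,\ldots$ of $I$, we obtain $\Delta(0)\ge\E\Delta(I_1+\cdots+I_k)$. Since $\E I>0$, the right side tends to zero by bounded convergence. This proves $H\ge H^\circ$.

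By \eqref{eq:W} and Proposition~\ref{prop:Q},
$$
\bW-\bW^\circ\ge\frac{Q-Q^\circ}{\lambda}\ge\frac{\Var\delta}{2\mu}.
$$
The last claim follows from continuity and $\bW(0)=\E B^2/(2\mu)$.
\end{proof}

Taking $B^\circ=\mu$ in Propositions~\ref{prop:Q} and~\ref{prop:W} gives \eqref{eq:main}.

\section{Strategic Bidding}\label{sec:bidding}

From now on $\bar\rho\in(0,1)$ is the load of the whole system. A user's delay cost per unit time is drawn as $C$, with distribution function $F$. We assume that $F(0)=0$, that $F$ is continuous and strictly increasing on $[0,\infty)$, and that $\E C<\infty$. Users do not observe the mempool. Each minimizes her bid plus her expected delay cost.

In the equilibrium of \cite{huberman,seo}, the user with cost $c$ has priority $\brho(c)=\bar\rho(1-F(c))$ and bids
\begin{equation}\label{eq:bid}
\bb(c)=\int_0^c\big[\bW(\brho(u))-\bW(\brho(c))\big]\rd u.
\end{equation}
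This remains an equilibrium under our weaker assumptions on $B$. By Lemma~\ref{lem:rep}, $\bb$ is continuous and strictly increasing from $\bb(0)=0$. If the user with cost $c$ bids $\bb(c')$ instead, her total cost rises by
$$
\int_c^{c'}\big[\bW(\brho(u))-\bW(\brho(c'))\big]\rd u\ge0.
$$
Bidding beyond the supremum of $\bb$ buys no further priority. On average $K\bar\rho$ transactions arrive per block, so the long-run fee revenue per block is $\mathcal{R}=K\bar\rho\,\E\bb(C)$.

\begin{prop}\label{prop:bid}
For every $K\ge1$, $\bar\rho\in(0,1)$ and $F$ as above,
\begin{equation}\label{eq:rev}
\mathcal{R}=K\mu\int_0^\infty H(\brho(u))\,\rd u<\infty.
\end{equation}
Under (C), we have $\bb^\circ(C)\le_{\rm icx}\bb(C)$, and in particular $\mathcal{R}^\circ\le\mathcal{R}$. Also under (C), the total cost of every user satisfies
$$
\bb(c)+c\bW(\brho(c))\ge\bb^\circ(c)+c\bW^\circ(\brho(c))+\frac{c\Var\delta}{2\mu}.
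$$
\end{prop}

\begin{proof}
Let $w(t)=t^{-1}\int_0^t\bW(s)\,\rd s$, which equals $\mu Q(t)/(Kt)$ by \eqref{eq:Wdef}. Then \eqref{eq:W} gives
\begin{equation}\label{eq:avg}
\bW(t)=w(t)+\frac{\mu H(t)}{t},\qquad w'(t)=\frac{\mu H(t)}{t^2}.
\end{equation}
Fix $c_0\ge0$ and write $r(u)=\min\{\brho(c_0),\brho(u)\}$. The priority $\brho(C)$ is uniform on $[0,\bar\rho]$. By \eqref{eq:bid}, Tonelli's theorem and \eqref{eq:avg},
\begin{align}
\bar\rho\,\E[\bb(C);C>c_0]
&=\int_0^\infty r(u)\big[\bW(\brho(u))-w(r(u))\big]\rd u\nonumber\\
&=\mu\int_0^\infty r(u)\left[\frac{H(\brho(u))}{\brho(u)}+\int_{r(u)}^{\brho(u)}\frac{H(s)}{s^2}\rd s\right]\rd u.\label{eq:top}
\end{align}
Setting $c_0=0$ gives \eqref{eq:rev}. The integral is finite because $\mu H(t)\le t\bW(\bar\rho)$ for $t\le\bar\rho$, and $\int_0^\infty\brho(u)\,\rd u=\bar\rho\,\E C$.

In \eqref{eq:top}, the function $H$ enters with nonnegative weights that are the same for $B$ and $B^\circ$. Proposition~\ref{prop:W} therefore gives
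$$
\E[\bb^\circ(C);C>c_0]\le\E[\bb(C);C>c_0]\qquad\text{for all }c_0\ge0.
$$
For $x\ge0$, the event $\{\bb^\circ(C)>x\}$ has the form $\{C>c_0\}$ with $c_0\in[0,\infty]$. Hence
$$
\E(\bb^\circ(C)-x)^+\le\E[\bb(C)-x;C>c_0]\le\E(\bb(C)-x)^+,
$$
which is the increasing convex order.

Finally, the total cost of a user equals $\int_0^c\bW(\brho(u))\,\rd u$ by \eqref{eq:bid}. The last claim follows from Proposition~\ref{prop:W}.
\end{proof}

Thus every user with a positive delay cost strictly prefers constant block times to any other distribution with the same mean and finite variance. Miners collect the least in fees under the same choice. The proof also shows that the average bid of any top fraction of users is smallest there.

\section{Scenario Analysis}\label{sec:scenario}

This section treats two families examined numerically in \cite[Section~5.2]{seo}, with the mean block time held at $\mu$. It then shows that their behavior does not extend to every increase in variability.

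\subsection{Gamma Block Times}

Let $B$ be gamma with shape $\alpha>0$ and mean $\mu$, so that $\sigma^2=\mu^2/\alpha$. In this family the bids can be compared user by user.

\begin{prop}\label{prop:gamma}
Fix $K$, $\mu$, $\bar\rho$ and $F$. For gamma block times, $\bW(\rho)$ and $\bb(c)$ are strictly decreasing in $\alpha$ for every $\rho\in[0,1)$ and $c>0$. Moreover, $\bb(c)>\bb_D(c)$ for every $\alpha$ and $c>0$.
\end{prop}

\begin{proof}
We show that $\Phi(\rho)$ is strictly decreasing in $\alpha$ for each $\rho\in(0,1)$. Put $a=K\rho$. Since $A_n$ is negative binomial, the $n$th term of $\Phi$ is
$$
\phi_n=\frac{\Gamma(n\alpha+nK+1)}{\Gamma(n\alpha)\Gamma(nK+1)}\left(\frac{a}{a+\alpha}\right)^{nK+1}\left(\frac{\alpha}{a+\alpha}\right)^{n\alpha}.
$$
Write the gamma function as $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\theta(x)}$. The standard bounds
$$
\frac1x+\frac1{2x^2}<(\log\Gamma)''(x)<\frac1x+\frac1{x^2}
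$$
give $0<\theta''(x)<1/(2x^2)$. Since $\theta'$ vanishes at infinity, they also give $-1/(2x)<\theta'(x)<0$. Substitution yields $\phi_n=u_ne^{-nJ}$, where
\begin{align*}
u_n&=\frac{a}{a+\alpha}\sqrt{\frac{n\alpha(\alpha+K)}{2\pi K}}\;e^{\theta(n\alpha+nK)-\theta(n\alpha)-\theta(nK)},\\
J&=K\log\frac Ka+(\alpha+K)\log\frac{a+\alpha}{K+\alpha}=\int_a^K\frac{\alpha(K-x)}{x(x+\alpha)}\rd x>0.
\end{align*}

Let $\kappa=1/\alpha-1/(a+\alpha)>0$. The logarithmic derivative in $\alpha$ of the last integrand is $1/\alpha-1/(x+\alpha)\ge\kappa$. Hence $\partial_\alpha J\ge\kappa J$. The upper bound on $\theta''$ gives
$$
\partial_\alpha\log u_n\le-\frac1{a+\alpha}+\frac1{2\alpha}+\frac1{2(\alpha+K)}+n\int_{n\alpha}^{n\alpha+nK}\frac{\rd x}{2x^2}=\kappa.
$$
Treating $n$ as a real variable and using the bounds on $\theta'$, we also find
$$
\partial_n\log u_n=\frac1{2n}+(\alpha+K)\theta'(n\alpha+nK)-\alpha\theta'(n\alpha)-K\theta'(nK)>0.
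$$
So $u_n$ increases with $n$. Reweighting a geometric distribution by an increasing sequence cannot lower its mean, and thus
$$
\frac{\sum_nn\phi_n}{\Phi}\ge\frac{1}{1-e^{-J}}>\frac1J.
$$
Locally uniformly in $\alpha$, we have $u_n=O(\sqrt n)$ and $\partial_\alpha\log u_n=O(1)$. We may therefore differentiate term by term, which gives
$$
\partial_\alpha\Phi\le\kappa\Phi-\kappa J\sum_nn\phi_n<0.
$$

As $\alpha\to\infty$, each $\phi_n$ converges to its value for constant block times. Fatou's lemma and strict monotonicity give $\Phi>\Phi_D$ for every $\alpha$. All claims now follow from \eqref{eq:Phi}, \eqref{eq:bid} and $\bW(0)=\mu(1+1/\alpha)/2$.
\end{proof}

\subsection{Mining Gaps}

Suppose miners stay idle for a time $g\in[0,\mu]$ after each block, while the difficulty is adjusted to keep the mean at $\mu$. The block time is then $B^{(g)}=g+(\mu-g)\zeta$, where $\zeta$ is exponential with mean one.

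\begin{cor}
Fix $K$, $\mu$, $\bar\rho$ and $F$. As $g$ increases from $0$ to $\mu$, the queue length is nonincreasing in the usual stochastic order, and the bid distribution is nonincreasing in the increasing convex order. The expected waiting time at every priority and the fee revenue are also nonincreasing.
\end{cor}

\begin{proof}
Let $g'<g$, $s=\mu-g$ and $s'=\mu-g'$. The Laplace transforms of $s'\zeta$ and $s\zeta$ satisfy
$$
\frac1{1+s't}=\frac1{1+st}\left[\frac s{s'}+\left(1-\frac s{s'}\right)\frac1{1+s't}\right].
$$
The bracket is the transform of a nonnegative variable with mean $g-g'$. Hence $B=B^{(g')}$ and $B^\circ=B^{(g)}$ satisfy (C). Now apply Propositions~\ref{prop:Q}, \ref{prop:W} and~\ref{prop:bid}.
\end{proof}

\subsection{General Mean-Preserving Spreads}

The expected queue length is monotone in the convex order of $B$, since $V$ is a convex function of the block times. The next result shows that waiting times and revenue are not.

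\begin{prop}\label{prop:counter}
Fix $\rho\in(0,1)$ and $\mu>0$. There are finitely supported block times $B\le_{\rm cx}\tilde B$ with mean $\mu$ such that $\tilde\bW(\rho)<\bW(\rho)$ for all sufficiently large $K$. For all sufficiently large $K$, there is also a cost distribution $F$ for which $\tilde{\mathcal{R}}<\mathcal{R}$ at $\bar\rho=\rho$.
\end{prop}

\begin{proof}
Let $\varepsilon>0$ be small. Let $Y$ equal $1+\varepsilon$ with probability $\varepsilon$ and $y_0$ otherwise, where $y_0\in(0,\rho)$ is chosen so that $\E Y=\rho$. Obtain $\tilde Y$ by splitting the atom at $1+\varepsilon$ equally between $1-\varepsilon$ and $1+3\varepsilon$. Set $B=\mu Y/\rho$ and $\tilde B=\mu\tilde Y/\rho$, so that $B\le_{\rm cx}\tilde B$.

Given $Y$, the variable $A_1$ is Poisson with mean $KY$. As $K\to\infty$,
$$
\bbP(A_1>K)\to\varepsilon,\qquad \E[B;A_1\ge K]\to\frac\mu\rho\varepsilon(1+\varepsilon),\qquad\bbP(\tilde A_1\ge K)\to\frac\varepsilon2.
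$$
For $t>0$, Markov's inequality applied to $(1+t/K)^{\tilde A_n}$ gives
$$
\bbP(\tilde A_n\ge nK)\le\left[(1+t/K)^{-K}\,\E e^{t\tilde Y}\right]^n.
$$
Choose $t=\log(1/\varepsilon)/(1-\rho)$. As $K\to\infty$, the bracket tends to $\E e^{t(\tilde Y-1)}\le\varepsilon+\varepsilon e^{3\varepsilon t}$, which is below $3\varepsilon$ for small $\varepsilon$. For large $K$, the terms with $n\ge2$ therefore sum to at most $9\varepsilon^2/(1-3\varepsilon)$.

Hence, for a small fixed $\varepsilon$ and all large $K$,
$$
\tilde H(\rho)\le\sum_{n\ge1}\bbP(\tilde A_n\ge nK)\le0.6\,\varepsilon<0.9\,\varepsilon\le H(\rho).
$$
We also have $\tilde S_n/n\le\mu(1+3\varepsilon)/\rho$ and $\E\tilde B^2-\E B^2=4\mu^2\varepsilon^3/\rho^2$. The series in \eqref{eq:W} then gives, for large $K$,
$$
\tilde\bW(\rho)-\bW(\rho)\le\frac{\mu\varepsilon}{\rho}\left[\frac{2\varepsilon^2}{\rho}+0.6(1+3\varepsilon)-0.9\right],
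$$
which is negative for small $\varepsilon$.

For the revenue, fix such a $K$ and take $1-F(u)=1/(1+u^j)$ with $j\ge2$. The integrands in \eqref{eq:rev} are bounded by a constant times $\min(1,u^{-2})$. By dominated convergence, $\mathcal{R}\to K\mu H(\rho)$ and $\tilde{\mathcal{R}}\to K\mu\tilde H(\rho)$ as $j\to\infty$. So $\tilde{\mathcal{R}}<\mathcal{R}$ for large $j$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have compared block time distributions in the stable M/G\textsuperscript{$K$}/1 fee market. Among i.i.d.\ block times with a fixed mean and finite variance, the constant gives the stochastically shortest queue and the shortest expected wait at every priority. When delay costs have a finite mean, it also gives the smallest bids in the increasing convex order and the least fee revenue. If the variance is fixed as well, the supremum of the expected queue length is explicit, and rare long interruptions of an otherwise regular schedule approach it. Individual bids rise with the variance in the gamma family, although a general mean-preserving spread can reduce fee revenue.

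Two questions remain open. First, for a general block time we compare the distributions of bids and the total cost of each user. We have proved the pointwise inequality $\bb(c)\ge\bb_D(c)$ only for gamma block times. By \eqref{eq:Phi}, it would follow in general from $\Phi\ge\Phi_D$. Second, we have not determined the infimum of $Q(\rho)$ for a given positive variance. Our analysis also keeps the assumptions of \cite{seo} that block times are independent and that bids cannot be revised.

\begin{thebibliography}{99}

\bibitem{aronoff} D.~Aronoff, K.~Praizner and A.~Sabouri. A model and estimation of the Bitcoin transaction fee. arXiv:2604.17183, 2026.

\bibitem{asmussen} S.~Asmussen. \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.

\bibitem{bailey} N.~T.~J. Bailey. On queueing processes with bulk service. \emph{Journal of the Royal Statistical Society, Series B}, 16:80--87, 1954.

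\bibitem{carlsten} M.~Carlsten, H.~Kalodner, S.~M. Weinberg and A.~Narayanan. On the instability of Bitcoin without the block reward. In \emph{Proceedings of ACM CCS}, 154--167, 2016.

\bibitem{chen} Y.~Chen and W.~Whitt. Extremal GI/GI/1 queues given two moments: exploiting Tchebycheff systems. \emph{Queueing Systems}, 97:101--124, 2021.

\bibitem{dkt} D.~J. Daley, A.~Ya. Kreinin and C.~D. Trengove. Inequalities concerning the waiting-time in single-server queues: a survey. In \emph{Queueing and Related Models}, 177--223. Clarendon Press, 1992.

\bibitem{hu} T.~Hu, J.~Chen and J.~Yao. Preservation of the location independent risk order under convolution. \emph{Insurance: Mathematics and Economics}, 38:406--412, 2006.

\bibitem{huberman} G.~Huberman, J.~D. Leshno and C.~Moallemi. Monopoly without a monopolist: an economic analysis of the Bitcoin payment system. \emph{Review of Economic Studies}, 88:3011--3040, 2021.

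\bibitem{janssen} A.~J.~E.~M. Janssen and J.~S.~H. van Leeuwaarden. Spitzer's identity for discrete random walks. arXiv:1710.09670, 2017.

\bibitem{jewitt} I.~Jewitt. Choosing between risky prospects: the characterization of comparative statics results, and location independent risk. \emph{Management Science}, 35:60--70, 1989.

\bibitem{kilic} H.~S. K{\i}l{\i}\c{c} and N.~Akar. Capital costs protect the network: mining gap dynamics in proof-of-work blockchains under a stochastic mempool. arXiv:2610.22451, 2026.

\bibitem{kim} K.-K. Kim and D.~Seo. Mind the gap in the mining game. arXiv:2606.03153, 2026.

\bibitem{kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.

\bibitem{marshall} K.~T. Marshall. Some inequalities in queuing. \emph{Operations Research}, 16:651--668, 1968.

\bibitem{mathijsen} B.~W.~J. Mathijsen, A.~J.~E.~M. Janssen, J.~S.~H. van Leeuwaarden and B.~Zwart. Robust heavy-traffic approximations for service systems facing overdispersed demand. arXiv:1512.05581, 2015.

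\bibitem{oblakova} A.~Oblakova, A.~Al Hanbali, R.~J. Boucherie, J.~C.~W. van Ommeren and W.~H.~M. Zijm. An exact root-free method for the expected queue length for a class of discrete-time queueing systems. \emph{Queueing Systems}, 92:257--292, 2019.

\bibitem{rolski} T.~Rolski and D.~Stoyan. On the comparison of waiting times in GI/G/1 queues. \emph{Operations Research}, 24:197--200, 1976.

\bibitem{seo} D.~Seo and K.-K. Kim. Strategic users in a priority queue with bulk service on blockchains. arXiv:2606.01274, 2026.

\bibitem{shaked} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.

\bibitem{spitzer} F.~Spitzer. A combinatorial lemma and its application to probability theory. \emph{Transactions of the American Mathematical Society}, 82:323--339, 1956.

\bibitem{stoyan} D.~Stoyan. \emph{Comparison Methods for Queues and Other Stochastic Models}. Wiley, 1983.

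\bibitem{whitt} W.~Whitt. Minimizing delays in the GI/G/1 queue. \emph{Operations Research}, 32:41--51, 1984.

\bibitem{worst} Worst-case mean wait in GI/GI/1 queues given two moments. Preprint, arXiv:2612.14595, 2026.

\end{thebibliography}

\end{document}
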